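# A Two-Color Proof of the Test for Confounding and Self-Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit causal inference with an outcome that affects its own missingness. Chen, Malinsky, and Bhattacharya (2023) showed that four tests on the observed data certify both that a set of covariates satisfies the backdoor criterion and that the treatment is a shadow variable. Their proof invokes a covariate selection theorem of Entner et al. (2013) and then examines four classes of paths. Here, we prove the same theorem, under the same assumptions, with neither step. A d-separation statement can be recorded as a coloring of vertices with two colors. Two of the tests supply such colorings, and in each case coloring one more vertex gives the required conclusion. We also include a direct derivation of the resulting inverse probability weighting formula.

## 1 Introduction

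An outcome is self-censoring when its value influences whether it is reported. In graphical models of missing data, this generally prevents identification unless further assumptions are made (Mohan and Pearl, 2021). One such assumption is the existence of a *shadow variable*, which is associated with the outcome but independent of reporting given the outcome and covariates (Miao et al., 2015). An observational study also needs covariates that control confounding (Pearl, 1995). Neither requirement can be checked directly when the graph is unknown and outcomes are missing.

Chen et al. (2023) found indirect tests for both, using a randomized incentive to respond and an auxiliary covariate. Their main result, Theorem 2 below, states that these tests are sound. Their proof first applies the theorem of Entner et al. (2013) to the effect of the treatment on the missingness indicator. It transfers that conclusion to the outcome by extending backdoor paths. It then sorts the paths from the treatment to the indicator into four classes, two of which are handled using the backdoor conclusions.

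Here, we replace all three stages by one operation, performed twice: take the coloring that certifies a tested independence, and color one more vertex. The theorem of Entner et al. is not used. Our only graphical tool is a standard equivalent definition of d-separation, and we prove the equivalence in the Appendix. The argument also shows that the four tests form two unrelated pairs, one for confounding and one for missingness.

**Related work on the proof ingredients:** The coloring form of d-separation is the moralization criterion of Lauritzen et al. (1990), which Henson et al. (2014, Lemma 19) state as a partition of the vertices. Certifying an adjustment set with an auxiliary covariate is due to Entner et al. (2013). The usual argument for their rule extracts an open path from that covariate into the treatment and splices it to a backdoor path. Shah et al. (2021) treat the case of a known parent of the treatment, Liu et al. (2026) relax the pre-treatment assumption, and Garcez Vicente et al. (2026) handle cyclic models by reduction to the acyclic case. The moment equation in Section 4 is due to d'Haultfoeuille (2010), and Zuo et al. (2026) also use it with the treatment as the shadow variable. Our contribution is the proof in Section 5, which to our knowledge has not appeared before.

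## 2 Motivating Example

Suppose students choose whether to attend a tutoring program and are later asked for their exam scores. Prior grades affect both attendance and scores, and students with low scores are less likely to answer. The researchers offer a voucher for answering to a random subset of students. They also record each student's distance from the tutoring center.

The researchers need to know whether adjusting for prior grades removes confounding. They also need to know whether attendance is unrelated to answering once the score and prior grades are fixed. In the proof below, distance settles the first question and the voucher settles the second.

## 3 Model and Problem Setup

We use the model of Chen et al. (2023) and keep their labels and theorem numbers. Let $\mathcal G$ be a causal directed acyclic graph (DAG) on
$$\mathbf V=\{A,Y^{(1)},R_Y,Y,I\}\cup\mathbf W\cup\mathbf U.$$
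Here $A$ is the treatment, $Y^{(1)}$ the underlying outcome, $R_Y$ its binary missingness indicator, and $I$ the incentive. The sets $\mathbf W$ and $\mathbf U$ hold the observed and unobserved covariates. The recorded outcome $Y$ equals $Y^{(1)}$ if $R_Y=1$ and "?" otherwise. The graph satisfies the following.

- **(M1)** The parents of $Y$ are exactly $Y^{(1)}$ and $R_Y$.
- **(M2)** The edges $A\to Y^{(1)}\to R_Y$ are present.
- **(M3)** $I$ has no parents, and its only possible child is $R_Y$.
- **(M4)** Edges respect the ordering $\{I\}\cup\mathbf W\cup\mathbf U<A<Y^{(1)}<R_Y<Y$.

The law $p(\mathbf V)$ is Markov and faithful with respect to $\mathcal G$, so conditional independence coincides with d-separation. As in Chen et al. (2023), faithfulness includes the extension of Tu et al. (2019): an independence statement involving $Y^{(1)}$ holds given $R_Y=1$ if and only if it holds given $R_Y$.

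### d-Separation as a Coloring

The *family* of a vertex consists of the vertex and its parents. A set $\mathbf D$ is *ancestral* if it contains the family of each of its members. A *coloring* marks each vertex of some ancestral set $\mathbf D$ as red, blue, or blank. It is *valid* if no vertex of $\mathbf D$ has both a red and a blue member in its family.

**Coloring criterion** (Lauritzen et al., 1990). *In any DAG, distinct vertices $X,T\notin\mathbf C$ are d-separated given $\mathbf C$ if and only if some valid coloring has $X$ red, $T$ blue, and blank set exactly $\mathbf C$.*

This is the familiar moral graph criterion, since moralizing $\mathbf D$ joins two vertices precisely when they share a family. A proof is given in Appendix A.

### Target of Inference

Let $Y^{(a,1)}$ be the outcome when treatment is set to $a$ and the outcome is observed. The target is $\mathbb E[Y^{(a,1)}]$. The average causal effect is a difference of two such means.

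## 4 Identification

For a set $\mathbf Z\subset\mathbf W$, the backdoor conditions are

- **(B1)** no member of $\mathbf Z$ is a descendant of $A$, and
- **(B2)** $\mathbf Z$ d-separates $A$ from $Y^{(1)}$ once the edges out of $A$ are deleted.

They imply the adjustment formula of Pearl (1995),
$$\mathbb E[Y^{(a,1)}]=\mathbb E\big[\,\mathbb E[Y^{(1)}\mid A=a,\mathbf Z]\,\big].\tag{1}$$
The treatment is a shadow variable with adjustment set $\mathbf Z$ if

- **(S1)** $A\not\perp\!\!\!\perp Y^{(1)}\mid R_Y=1,\mathbf Z$, and
- **(S2)** $A\perp\!\!\!\perp R_Y\mid Y^{(1)},\mathbf Z$.

We call $p(Y^{(1)}\mid R_Y=1,A,\mathbf Z)$ *complete* if, under $p(\cdot\mid R_Y=1)$, every integrable $h(Y^{(1)},\mathbf Z)$ with mean zero given $(A,\mathbf Z)$ vanishes almost surely (Newey and Powell, 2003). Chen et al. word this condition differently in a footnote, and Appendix B accounts for the differences. As their formula presupposes, the denominators below are positive and the expectations exist. Terms multiplied by $R_Y$ are zero when $R_Y=0$.

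**Theorem 1** (Chen et al., 2023). *Assume M1–M4, B1, B2, S1, S2, and completeness. Then $p(A,Y,R_Y,\mathbf Z)$ identifies $\mathbb E[Y^{(a,1)}]$, through*
$$\mathbb E[Y^{(a,1)}]=\mathbb E\left[\frac{R_Y\,\mathbb I(A=a)\,Y}{p(R_Y=1\mid Y^{(1)},\mathbf Z)\;p(A=a\mid\mathbf Z)}\right].\tag{2}$$

*Proof.* We follow d'Haultfoeuille (2010). Put $q(Y^{(1)},\mathbf Z)=1/p(R_Y=1\mid Y^{(1)},\mathbf Z)$. By S2, the weight $R_Yq$ has mean one given $(A,Y^{(1)},\mathbf Z)$. Hence
$$\mathbb E[R_Y\,q(Y,\mathbf Z)\,f(Y)\mid A,\mathbf Z]=\mathbb E[f(Y^{(1)})\mid A,\mathbf Z].\tag{3}$$

With $f=1$, this reads $\mathbb E[R_Y\,q(Y,\mathbf Z)\mid A,\mathbf Z]=1$, an equation for $q$ involving only the observed law. Any nonnegative solution is integrable given $R_Y=1$, and the difference of two has mean zero given $(R_Y=1,A,\mathbf Z)$. By completeness they agree when $R_Y=1$. So the observed law determines $R_Yq$, and with it the right side of (2).

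With $f(y)=y$, equation (3) turns the right side of (2) into
$$\mathbb E\left[\frac{\mathbb I(A=a)}{p(A=a\mid\mathbf Z)}\,\mathbb E[Y^{(1)}\mid A=a,\mathbf Z]\right].$$
The fraction has mean one given $\mathbf Z$, so this equals (1). ∎

## 5 Tests for Identification Conditions

### 5.1 Method

Fix $W\in\mathbf W$ and $\mathbf Z\subseteq\mathbf W\setminus\{W\}$. The four tests of Chen et al. (2023) are

- **(C1)** $I\not\perp\!\!\!\perp R_Y$,
- **(C2)** $A\perp\!\!\!\perp I\mid Y^{(1)},R_Y=1,\mathbf Z$,
- **(C3)** $W\not\perp\!\!\!\perp R_Y\mid\mathbf Z$,
- **(C4)** $W\perp\!\!\!\perp R_Y\mid A,\mathbf Z$.

**Theorem 2** (Chen et al., 2023). *Let $p(\mathbf V)$ be Markov and faithful with respect to a causal DAG satisfying M1–M4. Then C1–C4 imply B1, B2, S1, and S2.*

*Proof.* B1 follows from M4, and S1 follows from the edge $A\to Y^{(1)}$ and faithfulness. Faithfulness also turns C2 and C4 into d-separations, so each supplies a valid coloring. We drop the childless vertex $Y$ from both.

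*S2: color $R_Y$.* By C1 the vertex $I$ is not isolated, so M3 gives $I\to R_Y$. The coloring from C2 has $A$ red, $I$ blue, and blank set $\{Y^{(1)},R_Y\}\cup\mathbf Z$. The only family containing $R_Y$ is its own, which contains $I$ and so has no red member. We may therefore color $R_Y$ blue. Now $A$ is red, $R_Y$ is blue, and the blank set is $\{Y^{(1)}\}\cup\mathbf Z$. This gives S2.

*B2: color $A$.* The coloring from C4 has $W$ red, $R_Y$ blue, and blank set $\{A\}\cup\mathbf Z$. As a parent of $R_Y$, the vertex $Y^{(1)}$ is also blue, so every child of $A$ is blue. If $A$ had no red parent, then no family containing $A$ would have a red member. We could then color $A$ blue and obtain $W\perp\!\!\!\perp R_Y\mid\mathbf Z$, contrary to C3. So $A$ has a red parent, and hence no blue one. After the edges out of $A$ are deleted, $A$ lies only in its own family, so we may color it red. Now $A$ is red, $Y^{(1)}$ is blue, and the blank set is $\mathbf Z$. This gives B2. ∎

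To illustrate, take the tutoring study with graph $W\to A\to Y^{(1)}\to R_Y\leftarrow I$, where $W$ is distance. Prior grades $Z$ are a parent of $A$, $Y^{(1)}$, and $R_Y$. Table 1 shows the colorings.

| Statement certified | $W$ | $A$ | $Y^{(1)}$ | $R_Y$ | $I$ | $Z$ |
|---|---|---|---|---|---|---|
| C2 | red | red | – | – | blue | – |
| S2 | red | red | – | **blue** | blue | – |
| C4 | red | – | blue | blue | blue | – |
| B2 (edges out of $A$ deleted) | red | **red** | blue | blue | blue | – |

*Table 1: Each conclusion differs from the test above it at one vertex. Dashes mark blank vertices.*

The proof derives S2 from C1 and C2 alone, and B2 from C3 and C4 alone. It also covers a conditionally randomized incentive, a relaxation that Chen et al. suggested. Allow $I$ to have parents in $\mathbf W$, and replace C1 by $I\not\perp\!\!\!\perp R_Y\mid\mathbf W$. A childless $I$ would be independent of $R_Y$ given $\mathbf W$, so again $I\to R_Y$, and the rest of the proof is unchanged.

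### 5.2 Limitations

The tests remain sufficient rather than necessary, since a valid adjustment set need not come with a suitable auxiliary covariate $W$. Our proof, like the original, relies on faithfulness and concerns population independences. Completeness plays no role in Theorem 2 and must be assumed separately for Theorem 1.

## 6 Conclusion

We have proved that the tests of Chen et al. (2023) are sound by extending two colorings, each at a single vertex. The incentive fixes the color of the missingness indicator, which gives the shadow variable restriction. The auxiliary covariate forces the treatment to have a red parent, which gives the backdoor condition. The proof needs no earlier covariate selection theorem and no classification of paths. It inspects only the families of the treatment, the outcome, and the missingness indicator.

# Appendix

## A Proof of the Coloring Criterion

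This textbook fact is proved here only to make the paper self-contained. A path is *open* given $\mathbf C$ if its non-colliders lie outside $\mathbf C$ and its colliders are ancestors of $\mathbf C$, where each vertex counts as its own ancestor. Two vertices are d-separated if no open path joins them.

*Proof.* Suppose a valid coloring of $\mathbf D$ is as stated, and consider an open path from $X$ to $T$. Each of its vertices is an ancestor of an endpoint or of a collider, so the path lies in $\mathbf D$. Skip its colliders. The remaining vertices are not blank, and consecutive ones share a family. So $X$ and $T$ have the same color, a contradiction.

Conversely, suppose $X$ and $T$ are d-separated, and let $\mathbf D$ be the set of ancestors of $\{X,T\}\cup\mathbf C$. Call a walk in $\mathbf D$ *admissible* if it visits $\mathbf C$ only at colliders. Color a vertex of $\mathbf D\setminus\mathbf C$ red if an admissible walk from $X$ reaches it, and blue otherwise. Two members of a family are joined by an edge or through a collider, so this coloring is valid.

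If $T$ were red, choose an admissible walk from $X$ to $T$ with the fewest colliders and, subject to that, the fewest edges. Cutting out the segment between two visits to a vertex preserves admissibility and does not increase the number of colliders, so the walk is a path. A collider that is not an ancestor of $\mathbf C$ has a directed path to $X$ or $T$ avoiding $\mathbf C$, and rerouting along it would leave fewer colliders. The path is therefore open, a contradiction. ∎

## B Specifics of the Completeness Condition

This appendix concerns Theorem 1 only. Footnote 4 of Chen et al. (2023) states completeness for square-integrable functions $h(A,Y^{(1)})$, whereas we use integrable functions $h(Y^{(1)},\mathbf Z)$.

Both examples below use the following perturbation. Suppose $g(Y^{(1)},\mathbf Z)$ satisfies $\mathbb E[R_Yg\mid A,\mathbf Z]=0$ and $q+g>1$. Keep $p(A,Y^{(1)},\mathbf Z,R_Y=1)$ fixed and change the response probability to $1/(q+g)$. The new law satisfies S2 and has the same observed margin, but $\mathbb E[Y^{(1)}\mid A,\mathbf Z]$ changes by $\mathbb E[R_YYg\mid A,\mathbf Z]$.

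**The arguments of $h$.** We read $h(A,Y^{(1)})$ as a misprint, because identification fails under the literal wording. Let $A$ be binary and let $Y^{(1)}$ and $Z$ be ternary. Take $A\to Y^{(1)}\to R_Y$, with $Z$ a parent of all three, and choose generic positive probability tables. Then faithfulness, B1, B2, S1, and S2 hold. For each $a$, the $3\times3$ matrix $p(y\mid R_Y=1,a,z)$ is invertible, which is the literal condition. For each $z$, however, the linear system
$$\mathbb E[R_Yg\mid A=0,z]=\mathbb E[R_Yg\mid A=1,z]=0,\qquad \mathbb E[R_YYg\mid A=1,z]=1$$
in the three values $g(\cdot,z)$ is nonsingular, since $p(y\mid A=0,z)/p(y\mid A=1,z)$ is generically not affine in $y$. Perturbing by $\varepsilon g$ for small $\varepsilon$ shifts the target at $a=1$ by $\varepsilon$.

**Integrability.** If $A$ takes finitely many values, the square-integrable and integrable versions of completeness are equivalent, so Theorem 1 holds under either. For the nontrivial direction, work under $p(\cdot\mid R_Y=1)$ and let $e$ be the vector with entries $p(A=a\mid Y^{(1)},\mathbf Z)$. For integrable $h$, the equation $\mathbb E[h\mid A,\mathbf Z]=0$ is equivalent to $\mathbb E[he\mid\mathbf Z]=0$. Given such an $h$, least squares conditional on $\mathbf Z$ yields
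$$\operatorname{sign}(h)=\beta(\mathbf Z)^\top e+r,\qquad \mathbb E[re\mid\mathbf Z]=0,\qquad \mathbb E[r^2\mid\mathbf Z]\le1.$$
Square-integrable completeness forces $r=0$. Hence $\mathbb E[\,|h|\mid\mathbf Z]=\beta(\mathbf Z)^\top\mathbb E[he\mid\mathbf Z]=0$.

If $A$ takes infinitely many values, our proof of Theorem 1 applies under the square-integrable version provided the weights $q$ are taken to be square-integrable given $R_Y=1$. Some such proviso is necessary. Take $\mathbf Z=\emptyset$ and the graph $A\to Y^{(1)}\to R_Y$. Given $R_Y=1$, let $A=a\in\{0,1,\dots\}$ have probability proportional to $3^{-a}$, and let $Y^{(1)}$ equal $A$ or $A+1$ with probabilities $2/3$ and $1/3$. The functions with conditional mean zero are the multiples of $g(y)=(-2)^y$. This function is integrable but not square-integrable, so square-integrable completeness holds. Yet perturbing $q(y)=2+2^y$ by $g$ changes the target, because $\mathbb E[Yg\mid R_Y=1,A=a]=-\tfrac23(-2)^a\neq0$.
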